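# Tight Second-Order Error Bounds on Differentially Private Continual Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning relies on counting under continual observation, where every constant in the error costs privacy budget. For Gaussian matrix mechanisms these constants are now known. With noise multiplier $1/\mu$, the best root mean squared error on a stream of length $n$ is $\mu^{-1}(\frac{\ln n}{\pi}+c_*+o(1))$, where $c_*\approx 0.7019$. We study the optimum over *all* mechanisms with the same privacy guarantee, namely $\mu$-Gaussian or $\frac{\mu^2}{2}$-zero-concentrated differential privacy. For binary streams and bounded $\mu$, we prove that it equals
$$\frac{1}{\pi\mu}\Big(\ln(\mu n)-\tfrac12\ln\ln(\mu n)+O(1)\Big).$$
The upper bound is achieved by a blocked mechanism with constant time per release. It also holds under $(\epsilon,\delta)$-differential privacy, and it beats every factorization of the counting matrix by an unbounded additive term. The lower bound allows bias, data-dependent noise, and advance knowledge of the stream.

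For streams of unbounded integers we show that no such gain exists. For fixed $\mu$, the optimum over all mechanisms is $\mu^{-1}(\frac{\ln n}{\pi}+c_*+o(1))$, with the same additive constant as for matrix mechanisms. Both lower bounds decompose relative entropy along the Poisson semigroup of the counting matrix.

## 1 Introduction

In *continual counting* [DNPR10, CSS11], bits $x_1,\dots,x_n$ arrive one at a time, and a differentially private estimate of the running sum is published after each arrival. The problem is the core of the private learning algorithm of Kairouz, McMahan, Song, Thakkar, Thakurta, and Xu [KMS+21], which was deployed with a zero-concentrated privacy guarantee [MT22]. The error grows only logarithmically in $n$, so lower-order terms are a sizeable part of it at any realistic stream length.

Henzinger, Upadhyay, and Upadhyay [HUU23] determined the mean squared error of *matrix mechanisms* [LMH+15] up to lower-order terms. Their upper bound uses the square-root factorization [Ben77, FHU23], and their lower bound uses the Schatten-1 norm of the counting matrix. Together these show that the root mean squared error is $\frac{\ln n}{\pi}+O(1)$ times the noise multiplier. Henzinger, Kalinin, and Upadhyay [HKU25] placed the additive constant between $0.701$ and $0.748$. Recently, Henzinger, Kalinin, Upadhyay, and Upadhyay [HKUU26] proved that it equals
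$$c_*=\frac{\gamma+\ln(16/\pi)}{\pi}\approx 0.7019,$$
where $\gamma$ is Euler's constant.

The bounds for general mechanisms are much coarser. The lower bound in [HUU23, Theorem 4] loses a constant factor. Bairaktari, Dahl, and Larsen [BDL26] and Harrison and Leeman [HL26] settled the order of the $\ell_\infty$ error, and [HL26] also settled the order of the mean squared error. These results again hold up to constant factors. Nikolov and Tang [NT23] showed that Gaussian noise is approximately optimal among unbiased mean estimators. None of these bounds can see second-order terms, and there are two reasons why matrix mechanisms might fail to be optimal at that precision.

1. A matrix mechanism never uses the fact that its inputs are bits.
2. Gaussian noise need not be optimal. For a single query under a relative entropy constraint, other distributions do strictly better [AAC+22].

We quantify both effects. In units of the noise multiplier, and for a fixed privacy level, the first is worth exactly $\frac1{2\pi}\ln\ln n+O(1)$. The second, on its own, is worth $o(1)$.

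### 1.1 Problem Statement and Our Contributions

Let $A_n$ be the $n\times n$ counting matrix, with $A_n[t,i]=1$ if $t\ge i$ and $0$ otherwise. Streams have entries in an alphabet $\mathcal X\subseteq\mathbb R$. Two streams are *neighbors* if they differ in a single entry, by at most $1$. A mechanism is a randomized map $\mathcal M:\mathcal X^n\to\mathbb R^n$, and its mean squared error is
$$\mathsf{err}(\mathcal M)=\sup_{x\in\mathcal X^n}\mathbb E\Big[\tfrac1n\|\mathcal M(x)-A_nx\|_2^2\Big].$$
We call $\mathcal M$ **$\mu$-private** if
$$\mathrm{KL}\big(\mathcal M(x)\,\|\,\mathcal M(x')\big)\le \mu^2/2\qquad\text{for all neighbors }x,x'. \tag{1}$$
Both $\mu$-Gaussian differential privacy ($\mu$-GDP) [DRS22] and $\frac{\mu^2}2$-zero-concentrated differential privacy (zCDP) [BS16] imply (1). Our lower bounds assume only (1), and our upper bounds satisfy all three definitions. The results therefore hold under each of them.

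Let $\mathsf{OPT}_{\mathcal X}(n,\mu)$ be the infimum of $\mathsf{err}(\mathcal M)$ over $\mu$-private mechanisms that produce their $t$-th output after seeing $x_1,\dots,x_t$. Our lower bounds hold even without this last restriction.

Given a factorization $A_n=LR$, the matrix mechanism outputs $A_nx+Lz$ with $z\sim N(0,\mu^{-2}\|R\|_{1\to2}^2I)$. Here $\|R\|_{1\to 2}$ is the largest column norm of $R$. Write $\Lambda_n=\|A_n\|_1/n$, where $\|\cdot\|_1$ is the Schatten-1 norm. By [HUU23, Lemma 1], every matrix mechanism has
$$\mathsf{err}\ge\Lambda_n^2/\mu^2,\qquad\text{where }\Lambda_n=\tfrac{\ln n}\pi+c_*+o(1). \tag{2}$$

#### 1.1.1 Main Result

We determine the second term of the optimal error on binary streams.

**Theorem 1.** *For every $\mu_0>0$ there is a constant $C$ such that, whenever $0<\mu\le\mu_0$ and $N:=\mu n\ge3$,*
$$\ln N-\tfrac12\ln\ln N-C\;\le\;\pi\mu\sqrt{\mathsf{OPT}_{\{0,1\}}(n,\mu)}\;\le\;\ln N-\tfrac12\ln\ln N+5 .$$

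Thus the optimal mean squared error is
$$\frac{\ln^2N-\ln N\,\ln\ln N+O(\ln N)}{\pi^2\mu^2}.$$
By (2), the root mean squared error of every matrix mechanism exceeds the optimum by at least $\frac1{\pi\mu}(\frac12\ln\ln N+\ln\frac1\mu-O(1))$. Proposition 9 gives a version of the lower bound with explicit constants.

#### 1.1.2 Other Contributions

**Contribution 1: The exact additive constant for integer streams.** Suppose that any number of events may arrive in a round, so the alphabet is $\mathbb N=\{0,1,2,\dots\}$. Then (2) extends to all mechanisms with very little loss.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\mu>0$,*
$$\mathsf{OPT}_{\mathbb N}(n,\mu)\ge\frac{\Lambda_n^2}{\mu^2}-\min\Big\{2\Lambda_n,\;C(1+\mu^2)(\ln n)^{2/3}\Big\}. \tag{3}$$
*Consequently, for fixed $\mu$ and $\mathcal X\in\{\mathbb N,\mathbb R\}$,*
$$\mu\sqrt{\mathsf{OPT}_{\mathcal X}(n,\mu)}=\frac{\ln n}{\pi}+c_*+O\big((\ln n)^{-1/3}\big). \tag{4}$$

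The upper bound in (4) is that of [HKUU26]. Our contribution is that no mechanism of any kind improves its additive constant. A mechanism $A_nx+Z$ with data-independent noise $Z$ is $\mu$-private on bits exactly when it is $\mu$-private on integers. So the gain in Theorem 1 cannot be obtained by changing the noise distribution alone.

**Contribution 2: An explicit bound under $(\epsilon,\delta)$-differential privacy.** Let $C_{\epsilon,\delta}$ be any noise multiplier for which the Gaussian mechanism is $(\epsilon,\delta)$-differentially private.

**Theorem 3.** *Let $\mu>0$ and let $1\le B\le n$ be an integer. Algorithm 1 satisfies $\mu$-GDP and $\frac{\mu^2}2$-zCDP, and it is $(\epsilon,\delta)$-differentially private when $\mu=1/C_{\epsilon,\delta}$. It takes constant time per round after preprocessing. On binary streams,*
$$\mathsf{err}\le\frac1{\mu^2}\Big(1+\frac1\pi\ln\frac{4n}{3B}\Big)^2+\frac{B^2}{12}.$$
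*The expected squared error of each single round obeys the same bound with $(B-1)^2/4$ in place of $B^2/12$.*

For large $n$ this improves [HUU23, Theorem 2] and its successors in their own setting. For example, take $n=2^{20}$, $\mu=1/4$ and $B=16$. The error is then below $364$, while every matrix mechanism has error above $400$, by (2) and (5).

**Remark (scope).** Our upper bounds hold round by round, so Theorems 1 and 2 are also true for the largest expected squared error of a round. Our lower bounds cover every mechanism with the privacy curve of the Gaussian mechanism. We do not prove them for mechanisms that satisfy only a single $(\epsilon,\delta)$ constraint. We also leave open whether the bounded remainder in Theorem 1 converges.

### 1.2 Our Techniques

#### 1.2.1 Main Result

**Upper bound.** We count only complete blocks, and guess that half of the bits in the current block are ones.

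> **Algorithm 1: Blocked square-root mechanism**
>
> *Input:* length $n$, privacy parameter $\mu$, block length $B$.
>
> 1. Set $m=\lfloor n/B\rfloor$, $r_k=\binom{2k}{k}4^{-k}$ and $G_m=\sum_{k=0}^{m-1}r_k^2$.
> 2. Sample $z\sim N(0,\mu^{-2}G_mI_m)$. Set $w_j=\sum_{i=1}^jr_{j-i}z_i$ for $0\le j\le m$.
> 3. In round $t=jB+s$, with $0\le s<B$, output $\sum_{i=1}^{jB}x_i+w_j+s/2$.

Blocking is a well-known device. For instance, Harrison and Leeman [HL26] use blocks of length about $1/\epsilon$ to reach the optimal order when $\epsilon$ is very small. We take blocks longer by a factor $\sqrt{\ln N}$. Doubling $B$ saves variance of order $\mu^{-2}\ln N$, so it pays to continue until $B^2$ has that order. The main work is to show that nothing else gains more than a constant.

**Lower bound.** Consider first a mechanism $A_nx+Z$. Privacy bounds the divergence between $Z$ and each shift $Z+A_ne_i$. The usual second-moment argument goes through the $\chi^2$-divergence. Even for Gaussian noise this replaces $\mu^2$ by $e^{\mu^2}-1$, which changes the leading constant.

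We instead locate the shift gradually, from coarse scales to fine ones. The lower bounds of [BDL26, HL26] do this on a tree, which costs a constant factor. We use the semigroup generated by $-(A_n^\top A_n)^{-1/2}$, a discrete Poisson kernel. Its entries are nonnegative, so it maps the shifted distributions to mixtures of them. It is also diagonal in the singular basis of $A_n$, so the Schatten-1 norm appears with no loss. The resulting inequality (Lemma 7) is in the spirit of Littlewood–Paley theory for semigroups [Ste70] and of the square function estimate of Chang, Wilson, and Wolff [CWW85].

For an arbitrary mechanism on bits, we draw a random stream and compare the output with the prefix sums of a neighboring stream, as in [HL26]. The stream distribution is chosen as in the van Trees inequality [GL95]. The number of ones in each block has a smooth law on $\{0,\dots,B\}$, so deleting a single one costs only $O(B^{-2})$ in relative entropy. For $B\approx\sqrt{\ln N}/\mu$ this changes $\mu$ by a factor $1+O(1/\ln N)$. The two bounds thus lead to the same block length.

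#### 1.2.2 Other Contributions

Lemma 7 loses a constant amount of mean squared error on each of the $\ln n$ scales. This is too much for (4). We therefore move through the scales in only $(\ln n)^{2/3}$ long steps. Each step still loses a constant, because the relevant test functions have bounded mean oscillation. A long step carries more divergence, so we need a one-dimensional inequality that agrees with the Gaussian value to second order (Lemma 11).

**Outline of the paper.** Section 2 collects preliminaries, and Section 3 proves the entropy inequality. Section 4 proves Theorems 3 and 1. Section 5 proves Theorem 2.

## 2 Notations and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. We set $e_{m+1}=0$, and $v_{m+1}=0$ for $v\in\mathbb R^m$.

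### 2.1 Linear Algebra

Fix $m$ and let $A=A_m$. The matrix $D=(A^\top)^{-1}$ acts by $(Dv)_j=v_j-v_{j+1}$. Define
$$\Delta=D^\top D=(A^\top A)^{-1},\qquad H=\Delta^{1/2},\qquad U=AH,\qquad P_y=e^{-yH},\qquad P_\infty=0 .$$
Then $U$ is orthogonal, $U^\top A=H^{-1}$, $\|Dv\|=\|Hv\|$ and $\operatorname{Tr}H^{-1}=m\Lambda_m$. Moreover $(\Delta v)_j=\sum_{k\sim j}(v_j-v_k)$, where $k\sim j$ means that $k\in[m+1]$ and $|k-j|=1$.

The spectrum of $H$ is classical (see [HKUU26, Lemma 2.3]). For $k\in[m]$ let $\theta_k=\frac{(2k-1)\pi}{4m+2}$. The eigenvalues are $2\sin\theta_k$, and the corresponding orthonormal eigenvectors have $j$-th entry $\frac2{\sqrt{2m+1}}\cos((2j-1)\theta_k)$. Since $\sin\theta\le\theta$,
$$\Lambda_m\ge\frac2\pi\sum_{k=1}^m\frac1{2k-1}\ge\frac{\ln m}\pi . \tag{5}$$

**Theorem 4** ([HKU25]; [HKUU26, Theorem 1.1 and Lemma 2.4]). *As $m\to\infty$, we have $\Lambda_m=\frac{\ln m}\pi+c_*+O(\frac{\ln m}m)$. There is a factorization $A_m=LR$ with $\|R\|_{1\to2}=1$ in which every row of $L$ has norm at most $\Lambda_m+O((\ln m)^{-1/3})$.*

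**Lemma 5.**

*(a) The entries of $P_y$ are nonnegative, and its row sums are at most $1$.*

*(b) $P_y[j,i]\le\min\{1,1/y\}$ for all $i,j\in[m]$.*

*(c) If $g(y)=P_yg(0)$ and $u(y)=P_yu(0)$, then*
$$\langle g(0),u(0)\rangle=2\int_0^\infty y\,\big(\langle g'(y),u'(y)\rangle+\langle Dg(y),Du(y)\rangle\big)\,dy .$$

*Proof.* (a) The matrix $\Delta$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $e^{-t\Delta}$ has both stated properties for $t\ge0$. By the subordination formula, $P_y$ is the average of $e^{-t\Delta}$ against the probability density $\frac{y}{2\sqrt\pi}t^{-3/2}e^{-y^2/(4t)}$ on $t>0$.

(b) The bound $1$ follows from (a). Put $\beta=\frac{2y}{2m+1}$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we have $2y\sin\theta_k\ge(2k-1)\beta$. Expanding in eigenvectors gives
$$P_y[j,i]\le\frac4{2m+1}\sum_{k\ge1}e^{-(2k-1)\beta}=\frac{2}{(2m+1)\sinh\beta}\le\frac1y .$$

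(c) Both inner products in the integrand equal $\langle g(0),H^2P_{2y}u(0)\rangle$. Moreover $4\int_0^\infty y\lambda^2e^{-2y\lambda}dy=1$ for every $\lambda>0$. ∎

By (a), $P_y$ extends to a Markov kernel $p_y$ on $[m+1]$. We set $p_y(j,i)=P_y[j,i]$ for $i,j\in[m]$, send the remaining mass to $m+1$, and make $m+1$ absorbing. These kernels form a semigroup. If $J\sim p_y(j,\cdot)$, then $\mathbb E\,e_J=P_ye_j$.

### 2.2 Differential Privacy

Adding $N(0,\mu^{-2}\zeta^2I)$ to a function of $\ell_2$-sensitivity $\zeta$ satisfies $\mu$-GDP and $\frac{\mu^2}2$-zCDP. These guarantees are preserved by post-processing [DRS22, BS16].

The divergence between two random variables means the divergence between their laws. We use the following standard properties of $\mathrm{KL}$ (see [vEH14, PW25]): data processing, the chain rule, joint convexity, joint lower semicontinuity under weak convergence, and $\mathrm{KL}\le\chi^2$. We also use that a finite mixture $\bar Q=\sum_i\alpha_iQ_i$ satisfies
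$$\sum_i\alpha_i\mathrm{KL}(Q_i\|Q)=\sum_i\alpha_i\mathrm{KL}(Q_i\|\bar Q)+\mathrm{KL}(\bar Q\|Q). \tag{6}$$

## 3 An Entropy Inequality for the Counting Matrix

For $z\in\mathbb R^m$ let $u(y)=P_yU^\top z$. For $i\in[m+1]$, define a seminorm $S_i$ by
$$S_i(z)^2=2\int_0^\infty y\sum_{j=1}^m\Big(p_y(j,i)\,u_j'(y)^2+\frac{p_y(j,i)+p_y(j+1,i)}2\,(Du(y))_j^2\Big)dy .$$

**Lemma 6.** *We have $\sum_{i=1}^{m+1}S_i(z)^2=\|z\|^2$ and $\sum_{i=1}^mS_i(Ae_i)^2\le2m\Lambda_m$. Hence every square-integrable random vector $Z$ with mean zero satisfies*
$$\sum_{i=1}^{m+1}\mathbb E\,S_i(Z+Ae_i)^2\le\mathbb E\|Z\|^2+2m\Lambda_m. \tag{7}$$

*Proof.* The identity follows from $\sum_ip_y(j,i)=1$ and Lemma 5(c).

Now let $i\in[m]$ and $z=Ae_i$. Then $u(y)=P_yH^{-1}e_i$, so $\|u'(y)\|=\|Du(y)\|=\|P_ye_i\|$. Lemma 5(b) gives $y\,p_y(j,i)\le1$, and therefore
$$S_i(Ae_i)^2\le4\int_0^\infty P_{2y}[i,i]\,dy=2H^{-1}[i,i].$$
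Summing over $i$ gives the second claim. Finally, each $S_i^2$ is a quadratic form, so the cross terms in (7) have mean zero. ∎

**Lemma 7 (Entropy inequality).** *Let $Z,V_1,\dots,V_m$ be square-integrable random vectors in $\mathbb R^m$ with an arbitrary joint law, and let $V_{m+1}=0$. Suppose that $\mathrm{KL}(Z+V_i\|Z)\le\mu^2/2$ for all $i\in[m]$. Then*
$$\sum_{i=1}^m\mathbb E\,(U^\top V_i)_i\le\mu\sqrt m\,\Big(\sum_{i=1}^{m+1}\mathbb E\,S_i(Z+V_i)^2\Big)^{1/2}.$$

*Proof.* Let $f(t)=t\ln t-t+1$. We first prove a deterministic inequality. For $z\in\mathbb R^m$, numbers $\ell_1,\dots,\ell_m\ge0$ and $\ell_{m+1}=1$, we claim that
$$\sum_{i=1}^m(\ell_i-1)(U^\top z)_i\le\Big(2\sum_{i=1}^mf(\ell_i)\Big)^{1/2}\Big(\sum_{i=1}^{m+1}\ell_iS_i(z)^2\Big)^{1/2}. \tag{8}$$
By continuity we may assume that all $\ell_i$ are positive. Put $\ell_j(y)=\sum_{i=1}^{m+1}p_y(j,i)\ell_i>0$, so that $\ell_{m+1}(y)=1$. The vector $g(y)=(\ell_j(y)-1)_{j\in[m]}$ satisfies $g(y)=P_yg(0)$, and hence $g''=D^\top Dg$.

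Let $\Phi(y)=\sum_{j=1}^mf(\ell_j(y))$. This function and its derivatives decay exponentially, so $\Phi(0)=\int_0^\infty y\,\Phi''(y)\,dy$. We have $f'=\ln$ and $\ln\ell_{m+1}(y)=0$. Summation by parts therefore gives
$$\Phi''(y)=\sum_{j=1}^m\frac{g_j'(y)^2}{\ell_j(y)}+\sum_{j=1}^m\big(\ln\ell_j(y)-\ln\ell_{j+1}(y)\big)\big(\ell_j(y)-\ell_{j+1}(y)\big).$$
Write $\bar\ell_j(y)=\frac12(\ell_j(y)+\ell_{j+1}(y))$. The logarithmic mean of two positive numbers is at most their arithmetic mean, so
$$\Phi(0)\ge\int_0^\infty y\sum_{j=1}^m\Big(\frac{g_j'(y)^2}{\ell_j(y)}+\frac{(Dg(y))_j^2}{\bar\ell_j(y)}\Big)dy .$$
With $u(y)=P_yU^\top z$, the definition of $S_i$ gives
$$\sum_{i=1}^{m+1}\ell_iS_i(z)^2=2\int_0^\infty y\sum_{j=1}^m\Big(\ell_j(y)\,u_j'(y)^2+\bar\ell_j(y)\,(Du(y))_j^2\Big)dy .$$
The left side of (8) is $\langle g(0),u(0)\rangle$. So (8) follows from Lemma 5(c), the Cauchy–Schwarz inequality and the last two displays.

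Now let $\ell_i(\cdot)$ be the density of the law of $Z+V_i$ with respect to the law of $Z$. Then $\mathbb Ef(\ell_i(Z))=\mathrm{KL}(Z+V_i\|Z)\le\mu^2/2$. A change of measure also gives
$$\mathbb E\big[(\ell_i(Z)-1)(U^\top Z)_i\big]=\mathbb E(U^\top V_i)_i,\qquad\mathbb E\big[\ell_i(Z)S_i(Z)^2\big]=\mathbb E\,S_i(Z+V_i)^2 .$$
Apply (8) with $z=Z$ and $\ell_i=\ell_i(Z)$, take expectations, and use Cauchy–Schwarz once more. ∎

## 4 Proof of the Bounds for Binary Streams

### 4.1 Proof of the Upper Bound

*Proof of Theorem 3.* Let $R$ be the $m\times m$ lower-triangular matrix with $R[j,i]=r_{j-i}$. Since $\sum_kr_kt^k=(1-t)^{-1/2}$, we have $R^2=A_m$. Every row and every column of $R$ has squared norm at most $G_m$.

Let $\bar x\in\mathbb R^m$ be the vector of sums of the complete blocks. Passing to a neighboring stream changes at most one entry of $\bar x$, by at most $1$. So $R\bar x$ has sensitivity at most $\sqrt{G_m}$. All outputs are functions of $R(R\bar x+z)=A_m\bar x+Rz$, which proves the privacy claims. Once $w$ is stored, each round takes constant time.

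Chen and Qi [CQ05] proved that $r_k^2\le\frac1{\pi(k+1/4)}$ for $k\ge 1$. By convexity,
$$G_m\le1+\frac1\pi\int_{1/2}^{m-1/2}\frac{dt}{t+1/4}\le1+\frac1\pi\ln\frac{4n}{3B}.$$
The output in round $jB+s$ has variance at most $G_m^2/\mu^2$. Its bias is at most $s/2$ in absolute value, because the last $s$ bits sum to a number in $[0,s]$. This proves the bound for a single round.

As $t$ increases, $s$ cycles through $1,\dots,B-1,0$. The average of $s^2$ over any initial segment of this cycle is at most $B(2B-1)/6\le B^2/3$. So the mean squared bias is at most $B^2/12$. ∎

*Proof of the upper bound in Theorem 1.* Take $B=\lceil\sqrt{\ln N}/\mu\rceil$, which is at most $n$. Let $\lambda=\ln N-\frac12\ln\ln N$. Then $\ln(n/B)\le\lambda$ and $\mu^2(B-1)^2\le\ln N$. Also $\lambda\ge0.81\ln N$, since $\ln t\le t/e$. As $\pi+\ln\frac43\le3.43$, Theorem 3 bounds $\pi^2\mu^2$ times the expected squared error of any round by
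$$(\lambda+3.43)^2+\tfrac{\pi^2}4\ln N\le(\lambda+3.43)^2+3.14\,\lambda\le(\lambda+5)^2 .\qquad∎$$

### 4.2 Proof of the Lower Bound

We begin with the law of the number of ones in a block. For $0\le k\le B$, let
$$\nu(k)=\frac1W\binom{k+2}2\binom{B-k+2}2,\qquad W=\binom{B+5}5 .$$
By Vandermonde's identity, $\nu$ is a probability distribution. By symmetry, its mean is $B/2$.

**Lemma 8.** *If $X\sim\nu$, then $\Pr[X=0]\le60/B^3$ and $\mathrm{KL}\big((X-1)_+\,\|\,X\big)\le60/B^2$.*

*Proof.* The first claim holds because $\nu(0)=\frac{60}{(B+3)(B+4)(B+5)}$.

For the second claim we bound the $\chi^2$-divergence. Set $\nu(B+1)=0$. For $1\le k\le B$, the variable $(X-1)_+$ equals $k$ with probability $\nu(k+1)$, and
$$\frac{\nu(k+1)}{\nu(k)}-1=\frac{2(B-2k-1)}{(k+1)(B-k+2)}.$$
The contribution of $k$ to the $\chi^2$-divergence is therefore
$$\frac{(k+2)(B-k+1)}{(k+1)(B-k+2)}\cdot\frac{(B-2k-1)^2}W\le\frac{3(B-2k-1)^2}{2W}.$$
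These bounds sum to $B(B^2+11)/(2W)$. The point $0$ contributes $\nu(1)^2/\nu(0)\le9\nu(0)=9(B+1)(B+2)/(2W)$. The total is at most
$$\frac{B^3+9B^2+38B+18}{2W}\le\frac{(B+3)(B+4)(B+5)}{2W}=\frac{60}{(B+1)(B+2)} .\qquad∎$$

**Proposition 9.** *Let $\mathcal M$ be $\mu$-private on $\{0,1\}^n$. For an integer $1\le B\le n$, put $m=\lfloor n/B\rfloor$ and $\eta=60/B^3$. Then*
$$\sqrt{\big(1+\tfrac1m\big)\mathsf{err}(\mathcal M)+2\Lambda_m}\;\ge\;\frac{(1-\eta)\Lambda_m-\frac12}{\sqrt{\mu^2+120/B^2}}-\sqrt{2\eta\Lambda_m}-1 .$$

*Proof.* We may assume that the error is finite. The notation of Sections 2 and 3 refers to dimension $m$.

*The random stream.* Split the first $mB$ rounds into $m$ blocks of length $B$. For $k\in\{0,\dots,B\}^m$, let $\sigma(k)\in\{0,1\}^n$ have ones in the first $k_i$ positions of block $i$, for each $i$, and zeros elsewhere. Changing one $k_i$ by $1$ changes exactly one bit of $\sigma(k)$. Let $\Pi:\mathbb R^n\to\mathbb R^m$ take the average over each block, and put $F(k)=\Pi A_n\sigma(k)$.

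Draw $X_1,\dots,X_m$ independently from $\nu$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by $(X_i-1)_+$. Define
$$Y=\mathcal M(\sigma(X)),\qquad Z=\Pi Y-F(X),\qquad V_i=F(X)-F(X^{(i)}).$$
Since $\|\Pi v\|^2\le\|v\|^2/B$ and $n/B\le m+1$,
$$\mathbb E\|Z\|^2\le(m+1)\,\mathsf{err}(\mathcal M). \tag{9}$$

*Privacy.* The map $(k,v)\mapsto\Pi v-F(k)$ sends $(X^{(i)},Y)$ to $Z+V_i$, and it sends $(X,Y)$ to $Z$. Given $X^{(i)}=k$, the vector $X$ is either $k+e_i$ or $k$. By (1) and convexity, the conditional law of $Y$ then has divergence at most $\mu^2/2$ from $\mathcal M(\sigma(k))$. Data processing, the chain rule and Lemma 8 give
$$\mathrm{KL}(Z+V_i\|Z)\le\frac{60}{B^2}+\frac{\mu^2}2=\frac{\tilde\mu^2}2,\qquad\text{where }\tilde\mu^2=\mu^2+\frac{120}{B^2}. \tag{10}$$
Subtracting its mean from $Z$ preserves (9) and (10). So we assume from now on that $\mathbb EZ=0$.

*The shifts.* Consider a one in position $s$ of block $i$. It contributes $1-\frac{s-1}B$ to the $i$-th coordinate of $F$, and $1$ to every later coordinate. Hence
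$$V_i=Ae_i-\alpha_iAe_i-\zeta_ie_i,\qquad\text{where }\alpha_i=\mathbf 1[X_i=0],\quad\zeta_i=\frac{(X_i-1)_+}B .$$
Here $\mathbb E\alpha_i\le\eta$, $0\le\zeta_i\le1$ and $\mathbb E\zeta_i\le\frac12$. Since $U^\top A=H^{-1}$ and $|U[i,i]|\le1$,
$$\sum_{i=1}^m\mathbb E(U^\top V_i)_i\ge m\big((1-\eta)\Lambda_m-\tfrac12\big).$$

The expression $(\sum_i\mathbb E\,S_i(\cdot)^2)^{1/2}$ is a seminorm on $(m+1)$-tuples of random vectors. We apply the triangle inequality to the three parts $Z+Ae_i$, $\alpha_iAe_i$ and $\zeta_ie_i$. Lemma 6 bounds the first two, and it also gives $S_i(e_i)\le1$. Thus
$$\Big(\sum_{i=1}^{m+1}\mathbb E\,S_i(Z+V_i)^2\Big)^{1/2}\le\sqrt{\mathbb E\|Z\|^2+2m\Lambda_m}+\sqrt{2\eta m\Lambda_m}+\sqrt m .$$
Insert the last two displays into Lemma 7, with $\tilde\mu$ in place of $\mu$. Dividing by $m\tilde\mu$ and using (9) proves the proposition. ∎

*Proof of the lower bound in Theorem 1.* Implied constants in this proof depend only on $\mu_0$. By enlarging $C$, we may assume that $N$ is large in terms of $\mu_0$.

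Take $B=\lceil\sqrt{\ln N}/\mu\rceil\le2\sqrt{\ln N}/\mu$. Then $\frac N{4\sqrt{\ln N}}\le m\le\frac N{\sqrt{\ln N}}$, so Theorem 4 gives
$$\pi\Lambda_m=\ln N-\tfrac12\ln\ln N+O(1).$$
We also have $\eta\Lambda_m\le60\mu_0^2\Lambda_m/\ln N=O(1)$ and $\mu^2+120/B^2\le\mu^2(1+120/\ln N)$. Multiplying the inequality of Proposition 9 by $\mu$ yields
$$\sqrt{\big(1+\tfrac1m\big)\mu^2\,\mathsf{err}(\mathcal M)+2\mu^2\Lambda_m}\ge\Lambda_m-O(1).$$
Squaring and using $\Lambda_m/m=O(1)$, we get $\mu^2\mathsf{err}(\mathcal M)\ge\Lambda_m^2-O(\Lambda_m)$. Hence $\mu\sqrt{\mathsf{err}(\mathcal M)}\ge\Lambda_m-O(1)$, as required. ∎

## 5 Proof of the Bounds for Integer Streams

In this section the dimension is $m=n$. The letter $C$ denotes an absolute constant, which may change from line to line.

### 5.1 Reduction to Symmetric Additive Noise

Averaging over inputs to obtain data-independent noise is a standard step [BDKT12, ENU20]. Under (1) it loses nothing.

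**Lemma 10.** *Let $\mathcal M$ be $\mu$-private on $\mathbb N^n$ and have finite error. There is a random vector $Z$, with the same law as $-Z$, such that $\mathbb E\|Z\|^2\le n\,\mathsf{err}(\mathcal M)$ and $\mathrm{KL}(Z+Ae_i\|Z)\le\mu^2/2$ for all $i$.*

*Proof.* Write $\mathcal E(x)=\mathcal M(x)-Ax$, and let $X_b$ be uniform on $\{0,\dots,b-1\}^n$. By (1) and convexity, the divergence between $\mathcal E(X_b+e_i)+Ae_i$ and $\mathcal E(X_b)$ is at most $\mu^2/2$ in both orders.

The vectors $\mathcal E(X_b)$ have second moment at most $n\,\mathsf{err}(\mathcal M)$. Along a subsequence $b\to\infty$ they therefore converge weakly to some $Z_0$, which obeys the same moment bound. The total variation distance between $\mathcal E(X_b+e_i)$ and $\mathcal E(X_b)$ is at most $1/b$, so $\mathcal E(X_b+e_i)$ has the same limit.

By lower semicontinuity, both $\mathrm{KL}(Z_0+Ae_i\|Z_0)$ and $\mathrm{KL}(Z_0\|Z_0+Ae_i)$ are at most $\mu^2/2$. The second of these equals $\mathrm{KL}(-Z_0+Ae_i\|{-Z_0})$. Let $Z$ be $Z_0$ times an independent uniform sign, and apply convexity. ∎

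### 5.2 A One-Dimensional Inequality

For a centered Gaussian $T$ we have $\mathrm{KL}(T+d\|T)+\frac12\mathbb ET^2\ge d$, with equality when $\mathbb ET^2=d$. The next lemma extends this to every symmetric law, with no loss of order $d^2$.

**Lemma 11.** *Let $T,\xi,\xi'$ be independent, square-integrable real random variables. Suppose that $T$ is symmetric and that $d:=\mathbb E\xi'-\mathbb E\xi\ge0$. Then*
$$\mathrm{KL}(T+\xi'\,\|\,T+\xi)\ge d-\tfrac12\mathbb ET^2-C\big(\operatorname{Var}\xi+\operatorname{Var}\xi'+d^3\big).$$

*Proof.* For $d>1$ the claim is trivial once $C\ge1$. So let $h=d/2\in[0,\frac12]$. After a common translation we may assume that $\mathbb E\xi'=h$ and $\mathbb E\xi=-h$.

*The test function.* Define
$$q(t)=\sqrt{1+t^2/4},\qquad g_0(t)=2\operatorname{arsinh}(t/2),\qquad g_1(t)=\frac t{2q(q+1)},\qquad g=g_0+hg_1 .$$
The function $g$ is odd in $t$, and
$$g_0'=1/q,\qquad\cosh g_0=1+t^2/2=2q^2-1,\qquad\sinh g_0=tq,\qquad g_1\sinh g_0=2(q-1). \tag{11}$$

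These formulas show that $g_0^{(k)}=O((1+|t|)^{-k})$ for $k\ge1$. They also show that $g_1^{(k)}=O((1+|t|)^{-k})$ and $(e^{\pm g_0})^{(k)}=O((1+|t|)^{2-k})$ for $k\ge0$. Now $\partial_h^le^{\pm g}=(\pm g_1)^le^{\pm hg_1}e^{\pm g_0}$. By the Leibniz rule, for each fixed $k\ge2$ and $l\ge0$,
$$\partial_t^k\partial_h^l\,g\quad\text{and}\quad\partial_t^k\partial_h^l\,e^{\pm g}\quad\text{are bounded on }\mathbb R\times[0,\tfrac12]. \tag{12}$$

We use the variational bound $\mathrm{KL}(Q'\|Q)\ge\mathbb E_{Q'}g+1-\mathbb E_Qe^g$. By Taylor's theorem, independence and (12), replacing $\xi'$ and $\xi$ by their means changes its right side by at most $C(\operatorname{Var}\xi+\operatorname{Var}\xi')$. Since $T$ is symmetric and $g$ is odd, we obtain
$$\mathrm{KL}(T+\xi'\|T+\xi)\ge\mathbb E\,\Psi(T,h)-\tfrac12\mathbb ET^2-C(\operatorname{Var}\xi+\operatorname{Var}\xi'), \tag{13}$$
where
$$\Psi(t,h)=\frac{g(t+h)-g(t-h)}2+1-\frac{e^{g(t-h)}+e^{-g(t+h)}}2+\frac{t^2}2 .$$

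*A pointwise bound.* By (11), for every $t$,
$$\Psi(t,0)=0,\qquad\partial_h\Psi(t,0)=g_0'(1+\cosh g_0)-g_1\sinh g_0=2q-2(q-1)=2 .$$
So $\partial_t^2\Psi$ and $\partial_h\partial_t^2\Psi$ both vanish at $h=0$. By (12), $\partial_h^2\partial_t^2\Psi$ is bounded, and hence $|\partial_t^2\Psi|\le Ch^2$. As $\Psi$ is even in $t$, it follows that $\Psi(t,h)\ge\Psi(0,h)-Ch^2t^2$.

Next, $g(h)=h+h^2/4+O(h^3)$. Therefore
$$\Psi(0,h)=g(h)+1-e^{-g(h)}=2g(h)-\tfrac12g(h)^2+O(h^3)=2h+O(h^3).$$
Substituting into (13) gives, for an absolute constant $C_1$,
$$\mathrm{KL}(T+\xi'\|T+\xi)\ge d-\big(\tfrac12+C_1d^2\big)\mathbb ET^2-C_1\big(\operatorname{Var}\xi+\operatorname{Var}\xi'+d^3\big).$$

*Rescaling.* Apply this bound to $\lambda T,\lambda\xi,\lambda\xi'$ with $\lambda=(1+2C_1d^2)^{-1/2}$. The divergence does not change. The coefficient of $\mathbb ET^2$ becomes $\lambda^2(\frac12+C_1\lambda^2d^2)\le\frac12$, and $\lambda d\ge d-C_1d^3$. This proves the lemma. ∎

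### 5.3 Decomposition into Long Steps

The next lemma controls the variances in Lemma 11. It is a discrete version of the fact that the logarithm has bounded mean oscillation.

**Lemma 12.** *Let $i\in[n]$, $j\in[n+1]$ and $y\in[0,\infty]$. If $J\sim p_y(j,\cdot)$, then $\operatorname{Var}\langle e_i,H^{-1}e_J\rangle\le\pi^2/2$.*

*Proof.* We may assume that $j\le n$ and $0<y<\infty$, since otherwise $J$ is deterministic. Let $\phi(r)=P_rH^{-1}e_i$, and let $\psi(r)$ be its entrywise square. The variance in question is the $j$-th entry of $\Omega(y)=P_y\psi(0)-\psi(y)$.

We have $-\Omega''+H^2\Omega=\Gamma$, where $\Gamma=\psi''-\Delta\psi$. Since $\phi''=\Delta\phi$,
$$\Gamma_k=2(\phi_k')^2+\sum_{l\sim k}(\phi_k-\phi_l)^2\ge0 .$$
By Lemma 5(b),
$$\sum_k\Gamma_k(r)\le2\|\phi'(r)\|^2+2\|D\phi(r)\|^2=4P_{2r}[i,i]\le2/r .$$

The function $\Omega$ is bounded and $\Omega(0)=0$. Solving the differential equation in each eigenspace of $H$ gives $\Omega(y)=\int_0^\infty\mathcal G(y,r)\Gamma(r)\,dr$, where
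$$\mathcal G(y,r)=\tfrac12H^{-1}\big(P_{|y-r|}-P_{y+r}\big)=\tfrac12\int_{|y-r|}^{y+r}P_s\,ds .$$
By Lemma 5(b), the entries of $\mathcal G(y,r)$ are at most $\frac12\ln\frac{y+r}{|y-r|}$. Hence
$$\Omega_j(y)\le\int_0^\infty\ln\frac{y+r}{|y-r|}\,\frac{dr}r=\frac{\pi^2}2 .\qquad∎$$

Fix an integer $K\ge1$ and put $\tau=1+(\ln n)/K$. Consider the heights
$$0,\quad n^{1/K},\quad n^{2/K},\quad\dots,\quad n,\quad\infty .$$
A *step* is a pair $y'<y$ of consecutive heights, so there are $K+1$ steps. For a step, let $s=y-y'$ and define weights on $[n+1]^2$ by
$$w(j,j')=p_s(j,j')\ \ (j\le n),\qquad w(n+1,j')=p_s(j',n+1)\ \ (j'\le n),\qquad w(n+1,n+1)=0 .$$
The weights are symmetric. Each of the first $n$ rows and columns sums to $1$, and the total weight is at most $2n$. To each pair $(j,j')$ we attach
$$v=P_{y'}e_{j'}-P_ye_j,\qquad\kappa=\langle v,H^{-1}v\rangle .$$
We write $\sum_{\rm step}$ for the sum over the pairs of one step, and $\sum_{\rm all}$ for the sum over all steps and pairs.

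**Lemma 13.** *We have $\sum_{\rm all}w\,vv^\top=I$ and $\sum_{\rm all}w\,\kappa^3\le CnK\tau^3$.*

*Proof.* Within a step,
$$\sum_{\rm step}w\,e_je_j^\top=\sum_{\rm step}w\,e_{j'}e_{j'}^\top=I,\qquad\sum_{\rm step}w\,e_je_{j'}^\top=P_s. \tag{14}$$
Hence $\sum_{\rm step}w\,vv^\top=P_{2y'}+P_{2y}-2P_yP_sP_{y'}=P_{2y'}-P_{2y}$. Over all steps this telescopes to $I$.

For the second claim we show that $\sum_{\rm step}w\,\kappa^3\le Cn\tau^3$ in every step. In the last step $v=P_ne_{j'}$. Since $\|H^{-1}\|=\|A\|\le n$, Lemma 5(b) gives $\kappa\le n\|v\|^2\le\frac12$.

In any other step, split $v=v^{(1)}+v^{(2)}$ with $v^{(1)}=(P_{y'}-P_y)e_{j'}$ and $v^{(2)}=P_y(e_{j'}-e_j)$. Then $\kappa\le2\kappa_1+2\kappa_2$, where $\kappa_l=\langle v^{(l)},H^{-1}v^{(l)}\rangle$. We have
$$H^{-1}(P_{y'}-P_y)^2\preceq H^{-1}(P_{2y'}-P_{2y})=\int_{2y'}^{2y}P_r\,dr,$$
so $\kappa_1\le\int_{2y'}^{2y}\min\{1,1/r\}\,dr\le2\tau$.

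Next, $\kappa_2=\int_{2y}^\infty b_r\,dr$, where $b_r=\langle e_{j'}-e_j,P_r(e_{j'}-e_j)\rangle\in[0,2/r]$. We use (14), the inequalities $1-e^{-s\lambda}\le s\lambda$ and $\lambda e^{-r\lambda/2}\le1/r$, and Lemma 5(b). They give
$$\sum_{\rm step}w\,b_r=2\operatorname{Tr}\big(P_r(I-P_s)\big)\le\frac{2s}r\operatorname{Tr}P_{r/2}\le\frac{4ny}{r^2}.$$
So $\sum_{\rm step}w\,b_r^3\le16ny/r^4$. By Minkowski's integral inequality,
$$\Big(\sum_{\rm step}w\,\kappa_2^3\Big)^{1/3}\le\int_{2y}^\infty(16ny)^{1/3}r^{-4/3}\,dr=6n^{1/3}.$$
Combining the bounds on $\kappa_1$ and $\kappa_2$ proves the claim. ∎

### 5.4 Proof of Theorem 2

Let $\mathcal M$ be $\mu$-private on $\mathbb N^n$ with finite error, and take $Z$ from Lemma 10.

*The first bound in (3).* Lemma 7 with $V_i=Ae_i$, together with (7), gives $(n\Lambda_n)^2\le n\mu^2(\mathbb E\|Z\|^2+2n\Lambda_n)$. Hence $\mathsf{err}(\mathcal M)\ge\Lambda_n^2/\mu^2-2\Lambda_n$.

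*The second bound in (3).* Let $Q$ be the law of $Z$. Let $Q_{j,y}$ be the law of $Z+Ae_J$, where $J\sim p_y(j,\cdot)$ is independent of $Z$. Note that $Q_{n+1,y}=Q_{j,\infty}=Q$.

Consider one step. For $j\le n$, the semigroup property gives $Q_{j,y}=\sum_{j'}w(j,j')Q_{j',y'}$. So (6) yields
$$\sum_{j'}w(j,j')\,\mathrm{KL}(Q_{j',y'}\|Q)=\sum_{j'}w(j,j')\,\mathrm{KL}(Q_{j',y'}\|Q_{j,y})+\mathrm{KL}(Q_{j,y}\|Q).$$
For $j=n+1$ the same identity holds trivially. Summing over $j\in[n+1]$, we get
$$\sum_{\rm step}w\,\mathrm{KL}(Q_{j',y'}\|Q_{j,y})=\sum_{j=1}^n\mathrm{KL}(Q_{j,y'}\|Q)-\sum_{j=1}^n\mathrm{KL}(Q_{j,y}\|Q).$$
All terms are finite by convexity. Telescoping over the steps gives
$$\sum_{\rm all}w\,\mathrm{KL}(Q_{j',y'}\|Q_{j,y})=\sum_{j=1}^n\mathrm{KL}(Z+Ae_j\|Z)\le\frac{n\mu^2}2. \tag{15}$$

Let $a=\mu^2/\Lambda_n$. To each term of (15) we apply data processing with the map $z\mapsto a\langle v,U^\top z\rangle$. The two laws become those of $T+\xi'$ and $T+\xi$, where
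$$T=a\langle v,U^\top Z\rangle,\qquad\xi'=a\langle v,H^{-1}e_{J'}\rangle,\qquad\xi=a\langle v,H^{-1}e_J\rangle .$$
Here $J'\sim p_{y'}(j',\cdot)$, $J\sim p_y(j,\cdot)$ and $Z$ are independent.

The variable $T$ is symmetric, and $\mathbb E\xi'-\mathbb E\xi=a\kappa\ge0$. By Lemma 5(a), $\sum_i|v_i|\le2$. So Lemma 12 and the triangle inequality for standard deviations bound both $\operatorname{Var}\xi$ and $\operatorname{Var}\xi'$ by $2\pi^2a^2$. Lemma 11 now gives
$$\mathrm{KL}(Q_{j',y'}\|Q_{j,y})\ge a\kappa-\frac{a^2}2\mathbb E\langle v,U^\top Z\rangle^2-C(a^2+a^3\kappa^3).$$

We sum this with the weights $w$. By Lemma 13, $\sum_{\rm all}w\,\kappa=\operatorname{Tr}H^{-1}=n\Lambda_n$ and $\sum_{\rm all}w\,\langle v,U^\top Z\rangle^2=\|Z\|^2$. Together with (15) and the third-moment bound of Lemma 13, this yields
$$\frac{\mu^2}2\ge a\Lambda_n-\frac{a^2}2\mathsf{err}(\mathcal M)-CK(a^2+a^3\tau^3).$$
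Substituting the value of $a$,
$$\mathsf{err}(\mathcal M)\ge\frac{\Lambda_n^2}{\mu^2}-CK\Big(1+\frac{\mu^2\tau^3}{\Lambda_n}\Big).$$
Choose $K=\lceil(\ln n)^{2/3}\rceil$. Then $\tau^3=O(\ln n)=O(\Lambda_n)$ by (5), and (3) follows.

*Proof of (4).* A mechanism on $\mathbb R^n$ restricts to one on $\mathbb N^n$, so (3) holds for both alphabets. Taking square roots gives $\mu\sqrt{\mathsf{OPT}_{\mathcal X}(n,\mu)}\ge\Lambda_n-O((\ln n)^{-1/3})$ for fixed $\mu$.

For the upper bound, use the matrix mechanism with the factorization of Theorem 4. Its noise can be drawn before the stream begins, so it is a continual mechanism on $\mathbb R^n$. Its root mean squared error in every round is at most $\mu^{-1}(\Lambda_n+O((\ln n)^{-1/3}))$. The expansion of $\Lambda_n$ in Theorem 4 gives (4). ∎
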